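# Continuity and Chaining in Randomized Clustering Algorithms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study randomized hierarchical cluster methods on $n$ objects that are monotone equivariant in distribution and that join each pair, with probability at least $1-\varepsilon$, by the level of its dissimilarity. For $n\ge4$, continuous methods of this kind need not be mixtures of flat methods. They are nevertheless little better than such mixtures at avoiding long chains. For fixed $\varepsilon<1/16$ and large $n$, the least chain length that a continuous method can be guaranteed to break with probability $1/2$ is $(\log(1/\varepsilon)+O(1))\,n/\log n$. Without continuity, chains of length $O(\log^2 n)$ can be broken with certainty.

# 1 Introduction

Single-linkage clustering puts two objects together at level $h$ whenever a chain of steps of size at most $h$ connects them, however long the chain may be. This *chaining* is the usual objection to the method. The axioms of Jardine and Sibson [11] admit no other hierarchical method, and much of the blame for this fell on their continuity axiom. Janowitz [10] argued that the blame was misplaced, and derived single linkage without using continuity. Indeed, chaining follows from just one axiom, *preservation of clusters*, which asks that each pair be joined no later than the level of its dissimilarity. Since the output at each level is transitive, every chain is then joined.

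That argument breaks down if the method may toss coins and preserve each pair only with probability $1-\varepsilon$. For deterministic methods, continuity and monotone equivariance together force a method to be *flat*: its output at a level depends only on the input relation at that level [9]. We ask what remains of this theorem for randomized methods. Is every continuous, monotone equivariant method a random choice among flat ones? If not, does the extra freedom help against chaining?

Say that a method *breaks chains of length $D$ with probability $s$* if, for every input and level, two objects not connected by fewer than $D$ steps are separated with probability at least $s$. For monotone equivariant methods that preserve each pair with probability $1-\varepsilon$, with $0<\varepsilon<1$ fixed, we prove the following.

1. For $n\ge4$ there are continuous methods that are not mixtures of flat methods (Theorem 4.3).
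2. For fixed $\alpha>0$, a continuous method can break chains of length $\alpha n/\log n$ with probability at most $8\varepsilon e^\alpha+o(1)$. Mixtures of flat methods achieve $\min\{1,\varepsilon e^\alpha\}-o(1)$ (Theorem 5.9). The upper bound is witnessed by equally spaced points on a line.
3. If continuity is dropped, chains of length $O(\log^2 n)$ can be broken with probability one (Theorem 6.1).

In this setting, then, continuity does cause chaining, and its cost is exponential.

The earlier rigidity results that we know of concern deterministic methods. They include the uniqueness and stability theorems of Carlsson and Mémoli [3], and the result of Martínez-Pérez [13] that, under technical hypotheses, adding an unchaining condition to a linkage algorithm destroys stability. The recent axiomatic study [12] also treats deterministic methods, with outputs that carry no levels. Random partitions that seldom separate neighbors are a standard tool in algorithm design [1]. The construction for item 3 adapts the low-diameter decompositions maintained under edge deletions in [2] and [4], and is included for comparison. The example for item 1 is modeled on Specker's three-box parable [15]. Fill and Machida [7] study the related gap between stochastic and realizable monotonicity. The main new result is item 2.

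Section 2 fixes notation, and Section 3 states the axioms and characterizes the continuous monotone equivariant methods. Sections 4, 5 and 6 prove items 1, 2 and 3.

# 2 Background Material

We follow the notation of [10]. Let $P$ be a set of $n\ge2$ objects. A *dissimilarity coefficient* (DC) is a symmetric mapping $d:P\times P\to[0,\infty)$ that vanishes on the diagonal. Its image $\mathrm{im}(d)$ always contains $0$. The set $C(P)$ of DCs carries the metric
$$\Delta_0(d,d')=\max_{a,b}|d(a,b)-d'(a,b)|.$$
An *order automorphism* is an increasing bijection of $[0,\infty)$. For a nondecreasing map $\theta$ on $[0,\infty)$ with $\theta(0)=0$, we write $\theta d$ for $\theta\circ d$. Logarithms are natural unless a base is shown.

We regard a reflexive symmetric relation on $P$ as a graph, and write $K$ for the complete graph $P\times P$. The *threshold graph* of $d$ at level $h$ is
$$Td(h)=\{(a,b):d(a,b)\le h\}.$$
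A DC is an *ultrametric* if each of its threshold graphs is an equivalence relation, which we identify with a partition. The ultrametrics form the set $U(P)$. A partition *joins* a pair if both members lie in one block, and *cuts* it otherwise. If $\Pi\subseteq\Pi'$, every pair cut by $\Pi'$ is cut by $\Pi$. A *matching* is a graph whose edges are pairwise disjoint.

**Definition 2.1** The *chain distance* $\ell_{d,h}(a,b)$ is the number of edges in a shortest path from $a$ to $b$ in $Td(h)$. It is $\infty$ if there is no such path.

**Definition 2.2** Let $\gamma$ map graphs to partitions, with $\gamma(K)=K$ and $\gamma(R)\subseteq\gamma(R')$ whenever $R\subseteq R'$. The *flat method* $F_\gamma:C(P)\to U(P)$ is defined by
$$[TF_\gamma(d)](h)=\gamma(Td(h)).$$

Flat methods go back to [8]. Single linkage is the case in which $\gamma$ is transitive closure. Every flat method satisfies $F_\gamma(\theta d)=\theta F_\gamma(d)$ for all nondecreasing $\theta$ with $\theta(0)=0$ ([10], Section 3).

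# 3 The Jardine-Sibson Axioms for Randomized Methods

A *randomized cluster method* $F$ assigns to each $d\in C(P)$ a Borel probability distribution on $U(P)$. We write $F(d)$ for a random ultrametric with that distribution, and $\simeq$ for equality in distribution. No joint distribution of the outputs for different inputs is assumed. The conditions below keep the numbers they have in [10].

*Condition* 2. *Label freedom.* For every permutation $\rho$ of $P$,
$$F(d\circ(\rho\times\rho))\simeq F(d)\circ(\rho\times\rho).$$

*Condition* 3a. *Monotone equivariance.* $F(\theta d)\simeq\theta F(d)$ for every order automorphism $\theta$.

*Condition* 3b. *Compatibility.* $F(\theta d)\simeq\theta F(d)$ for every nondecreasing $\theta$ with $\theta(0)=0$.

*Condition* $4_\varepsilon$. *Approximate preservation of clusters.* For all $d,a,b$,
$$\Pr\big([F(d)](a,b)>d(a,b)\big)\le\varepsilon .$$

*Condition* 6. *Continuity.* If $\Delta_0(d_j,d)\to0$, then $F(d_j)$ converges to $F(d)$ in distribution.

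Condition 6 is weaker than continuity in total variation or in a Wasserstein metric, so our bounds for continuous methods apply under those notions as well.

**Definition 3.1** $F$ is a *mixture of flat methods* if there is a random $\gamma$, whose distribution does not depend on $d$, such that $F(d)\simeq F_\gamma(d)$ for every $d$.

Every such mixture satisfies Condition 3b.

**Lemma 3.2** *If $F$ is monotone equivariant, then almost surely every value of $F(d)$ lies in $\mathrm{im}(d)$.*

**Proof:** Let $I$ be a component of $[0,\infty)\setminus\mathrm{im}(d)$. An order automorphism that is the identity outside $I$ fixes $d$, so it preserves the distribution of $[F(d)](a,b)$. A compact subinterval of $I$ has infinitely many disjoint images under such automorphisms. These all have the same probability, which must be $0$. ∎

**Theorem 3.3** *A randomized method is continuous and monotone equivariant if and only if it satisfies Condition* 3b.

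**Proof:** Let $F$ be continuous and monotone equivariant, and fix $d$ and a nondecreasing $\theta$ with $\theta(0)=0$. Choose order automorphisms $\theta_j$ that converge to $\theta$ on the finite set $\mathrm{im}(d)$. Then $\theta_jd\to\theta d$, and by Lemma 3.2, $\theta_jF(d)\to\theta F(d)$ almost surely. Passing to the limit in $F(\theta_jd)\simeq\theta_jF(d)$ gives Condition 3b.

Conversely, Condition 3b includes Condition 3a. Suppose that $\eta=\Delta_0(d,d')$ is less than half of every gap between consecutive members of $\mathrm{im}(d)$. Let $\theta(h)$ be the largest member of $\mathrm{im}(d)$ not exceeding $h+\eta$. Then $\theta(0)=0$ and $\theta d'=d$, so $F(d)\simeq\theta F(d')$. Since $\theta$ moves each member of $\mathrm{im}(d')$ by at most $\eta$, Lemma 3.2 gives $\Delta_0(\theta F(d'),F(d'))\le\eta$ almost surely. Continuity follows. ∎

**Corollary 3.4** *Let $F$ be continuous and monotone equivariant. Let $0\le h_1<\dots<h_k$ and $R_i=Td(h_i)$. Then the joint distribution of the partitions $[TF(d)](h_1),\dots,[TF(d)](h_k)$ depends only on $R_1,\dots,R_k$.*

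**Proof:** Let $\theta(h)$ be the number of indices $i$ with $h_i<h$. Then $(\theta d)(a,b)$ is the number of $R_i$ that omit $(a,b)$, so $\theta d$ depends only on the $R_i$. For every DC $u$ we have $Tu(h_i)=[T(\theta u)](i-1)$. The assertion now follows from $\theta F(d)\simeq F(\theta d)$. ∎

**Remark 3.5** Every sequence of graphs $R_1\subseteq\dots\subseteq R_k$ arises in this way. We write
$$\Pi_{R_1}\subseteq\dots\subseteq\Pi_{R_k}$$
for random partitions with the distribution given by Corollary 3.4. Three facts will be used repeatedly.

**(P1)** Inserting a graph into the sequence does not change the joint distribution of the other partitions.

**(P2)** Under Condition 2, the distribution of $\Pi_R$ is invariant under the automorphisms of $R$.

**(P3)** Under Condition $4_\varepsilon$, each edge of $R$ is cut by $\Pi_R$ with probability at most $\varepsilon$.

# 4 Continuity versus Flatness

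For a mixture of flat methods we may take $\Pi_R=\gamma(R)$ for all graphs $R$ at once. Corollary 3.4 supplies joint distributions only for nested graphs. We now show that these need not come from one distribution on all graphs.

**Example 4.1** Let $n\ge3$, and define a method $S$ as follows. Choose three objects uniformly at random, and list their pairs so that $d(e_1)\le d(e_2)\le d(e_3)$. Toss a fair coin to select $e\in\{e_1,e_2\}$. Give $e$ the value $d(e)$, give the other two pairs of the triple the value $d(e_3)$, and give every remaining pair the value $\max d$. The result is an ultrametric.

The distribution of the output does not depend on how ties are listed. Exchanging $e_1$ and $e_2$ has no effect on it. If $d(e_2)=d(e_3)$, then selecting $e_2$ gives the same ultrametric as selecting $e_3$ would. Hence $S$ is label free. A listing that is valid for $d$ is also valid for $\theta d$, so $S$ satisfies Condition 3b.

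**Lemma 4.2** *There is no random $\gamma$ as in Definition* 2.2 *such that, for each graph $R$ with one or two edges, $\gamma(R)$ has the distribution of the partition $\Pi_R$ produced by $S$.*

**Proof:** Suppose there is, and let $Q$ be the set of pairs $e$ that are joined by $\gamma(\{e\})$. When $R$ has the single edge $e$, the method $S$ joins $e$ exactly when the triple contains $e$ and the coin selects it. This has probability $\frac32\binom n2^{-1}$. Hence the expected size of $Q$ is $3/2$.

When $R$ has two edges, it contains no triangle, so $\Pi_R$ joins at most one pair. But if $e$ and $f$ are distinct members of $Q$, then $\gamma(\{e,f\})$ joins both. Thus $|Q|\le1$ almost surely, a contradiction. ∎

**Theorem 4.3** *For $n\ge3$ there is a label free, continuous, monotone equivariant method that is not a mixture of flat methods. If $n\ge4$ and $0<\varepsilon<1$, it can be chosen to satisfy Condition $4_\varepsilon$.*

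**Proof:** The method $S$ proves the first assertion. For the second, run $S$ with probability $\varepsilon$ and single linkage otherwise. This method satisfies Conditions 2, 3b and $4_\varepsilon$. Suppose that it is the mixture given by a random $\gamma$.

Since $n\ge4$, the graphs $K-e$ and $K-e-f$ are connected for all pairs $e,f$. On each of them single linkage returns $K$, while $S$ never does. Applied to the nested graphs $K-e-f\subseteq K-e$, this shows that
$$\gamma(K-e)\ne K\iff\gamma(K-e-f)\ne K$$
almost surely. So the events $\{\gamma(K-e)\ne K\}$ all agree almost surely with one event $A$, of probability $\varepsilon$.

Every graph $R\ne K$ lies in some $K-e$. The joint distribution of $\gamma(R)$ and $\gamma(K-e)$ then shows that, conditionally on $A$, the partition $\gamma(R)$ has the distribution produced by $S$. This contradicts Lemma 4.2. ∎

# 5 Continuity and Chaining

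By Theorem 4.3, we cannot bound chaining by examining flat methods one at a time. We argue instead from (P1), (P2) and (P3).

The plan is to show that a given matching is very unlikely to be cut entirely, and then to sum over many matchings. One difficulty is that a method may cut every edge at once with probability $\varepsilon$, and we can afford to count this event only once. We therefore set aside a reference matching $M$, and read off from $\Pi_M$ how freely the method is cutting. Using spare exchangeable coordinates in this way is an idea familiar from finite forms of de Finetti's theorem [5]. Continuity is what allows a single reading to serve for all the other matchings.

**Lemma 5.1** *Let $F$ be label free, continuous and monotone equivariant. Let $M$ and $N$ be matchings in $R$ with no vertex in common, having $m\ge1$ and $w\ge1$ edges. For $\delta>0$, let $G$ be the event that $\Pi_M$ cuts at most $\delta m$ edges of $M$. Then, in the joint distribution of $\Pi_M$ and $\Pi_R$,*
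$$\Pr(G\text{ holds and }\Pi_R\text{ cuts every edge of }N)\le(\delta+w/m)^w .$$

**Proof:** Let $H=M\cup N$. By (P1), we may compute the probability using $\Pi_M\subseteq\Pi_H\subseteq\Pi_R$. Let $X$ be the set of edges of $H$ that are cut by $\Pi_H$.

If $\Pi_R$ cuts every edge of $N$, then $N\subseteq X$. If $G$ holds, then $X$ contains at most $\delta m$ edges of $M$. So the event in question implies that $N\subseteq X$ and $|X|\le\delta m+w$.

Every permutation of the edges of the matching $H$ is induced by an automorphism of $H$. By (P2), given that $|X|=j$, the set $X$ is uniformly distributed over the $j$-element sets of edges of $H$. For $w\le j\le\delta m+w$, it therefore contains $N$ with probability
$$\prod_{i=0}^{w-1}\frac{j-i}{m+w-i}\le\Big(\frac{j}{m+w}\Big)^w\le(\delta+w/m)^w .\qquad∎$$

**Definition 5.2** Let $R$ be a graph and $w\ge1$. A *window* is a set $W$ of $2w$ objects such that, for each $w$-element subset $A$ of $W$, there are $w$ disjoint edges of $R$ between $A$ and $W\setminus A$. A *corridor of width $w$* from $a$ to $b$ is a sequence of windows $W_0,\dots,W_L$ such that:

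**(C1)** $|W_i\setminus W_{i-1}|\le1$ for $1\le i\le L$.

**(C2)** Every member of $W_0$ is equal or adjacent to $a$, and every member of $W_L$ is equal or adjacent to $b$.

The next proof is a count of possible barriers, in the manner of Peierls [14].

**Theorem 5.3** *Let $F$ be label free, continuous and monotone equivariant, and let it satisfy Condition $4_\varepsilon$. Suppose that $Td(h)$ contains a corridor $W_0,\dots,W_L$ of width $w$ from $a$ to $b$, and a matching $M$ of $m\ge1$ edges that meets none of the windows. Then for every $\delta>0$,*
$$\Pr\big([F(d)](a,b)>h\big)\le4\varepsilon+\frac{\varepsilon}{\delta}+(L+1)\Big(4\delta+\frac{4w}{m}\Big)^w. \tag{5.1}$$

**Proof:** Put $R=Td(h)$, and work with $\Pi_M\subseteq\Pi_R$. For each $i$ and each $w$-element subset $A$ of $W_i$, fix a matching of $w$ edges of $R$ between $A$ and $W_i\setminus A$. Call these matchings *barriers*. There are at most $(L+1)4^w$ of them, and none has a vertex in common with $M$.

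Let $B_a$ and $B_b$ be the blocks of $\Pi_R$ containing $a$ and $b$. By (C2) and (P3), the expected size of $W_0\setminus B_a$ is at most $2w\varepsilon$. By Markov's inequality, $|W_0\cap B_a|\ge w$ except with probability at most $2\varepsilon$. Likewise $|W_L\cap B_b|\ge w$ except with probability at most $2\varepsilon$. By (P3) and Markov's inequality again, the event $G$ of Lemma 5.1 fails with probability at most $\varepsilon/\delta$.

Suppose that none of these three exceptions occurs and that $B_a\ne B_b$. Then $|W_i\cap B_a|$ is at least $w$ when $i=0$, and at most $w$ when $i=L$. By (C1) it changes by at most one at each step, so it equals $w$ for some $i$. Then $\Pi_R$ cuts every edge of the barrier belonging to $A=W_i\cap B_a$.

By Lemma 5.1, the probability that $G$ holds and some barrier is entirely cut is at most $(L+1)4^w(\delta+w/m)^w$. Adding the three exceptional probabilities gives (5.1). ∎

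Theorem 5.3 applies to any input with a sufficiently thick chain. For example, it shows that these methods join, with high probability, the objects that a density-based method such as DBSCAN [6] would connect through core points at a somewhat smaller scale.

**Corollary 5.4** *Let $F$ be as in Theorem* 5.3*, and let $d$ satisfy the triangle inequality. Put $w=\lceil3\log_2n\rceil$. Suppose that $a=c_0,c_1,\dots,c_k=b$, that $d(c_{i-1},c_i)\le h/2$ for $1\le i\le k$, and that each $c_i$ has at least $34w$ objects within distance $h/4$. Then*
$$\Pr\big([F(d)](a,b)>h\big)\le20\varepsilon+1/n .$$

**Proof:** We may assume that the $c_i$ are distinct, so that $k<n$. Let $B_i$ be the closed ball of radius $h/4$ about $c_i$. Each $B_i$, and each union $B_{i-1}\cup B_i$, is a clique of $Td(h)$. Every clique of size $2w$ is a window.

Choose a matching $M$ of $m=16w$ edges in $B_0$. In each $B_i$ choose a set $V_i$ of $2w$ objects that avoids $M$. Passing from $V_{i-1}$ to $V_i$ by exchanging one object at a time produces a corridor with $L+1\le2wn\le n^2$. With $\delta=1/16$, the right side of (5.1) is at most $20\varepsilon+n^22^{-w}\le20\varepsilon+1/n$. ∎

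To obtain a nearly sharp constant, we use windows that are not cliques.

**Lemma 5.5** *Let $P=\{1,\dots,n\}$ and $d(i,j)=|i-j|$. Any $2w$ consecutive objects form a window of $Td(w)$.*

**Proof:** Split the objects into $s_1<\dots<s_w$ and $t_1<\dots<t_w$, and match $s_k$ with $t_k$. Suppose that $s_k<t_k$. The integers in $(s_k,t_k]$ are among $s_{k+1},\dots,s_w$ and $t_1,\dots,t_k$, so $t_k-s_k\le w$. The other case is symmetric. ∎

We turn to a method that comes close to the resulting bound.

**Example 5.6** Let $\varepsilon<q\le1$ and $p=\sqrt{\varepsilon/q}$. With probability $q$, mark each object independently with probability $p$. Otherwise mark nothing. For $R\ne K$, let $\gamma(R)$ be the transitive closure of the graph obtained from $R$ by deleting every edge whose two ends are both marked. Put $\gamma(K)=K$.

This defines a label free mixture $F_q$ of flat methods. A given edge is deleted with probability $qp^2=\varepsilon$, so $F_q$ satisfies Condition $4_\varepsilon$.

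**Lemma 5.7** *Let $D\ge2$ and $k=\lfloor D/2\rfloor$. If $\ell_{d,h}(a,b)\ge D$, then*
$$\Pr\big([F_q(d)](a,b)>h\big)\ge q\big(1-\exp(-kp^{\,n/k})\big).$$

**Proof:** If the chain distance is infinite, then $a$ and $b$ are always separated. Otherwise, for $0\le i<k$, let $Y_i$ be the set of objects at chain distance $2i$ or $2i+1$ from $a$. Every path from $a$ to $b$ has an edge inside $Y_i$. So $a$ and $b$ are separated if some $Y_i$ is entirely marked.

The $Y_i$ are disjoint. Given that marking takes place, the probability that none of them is entirely marked is
$$\prod_i\big(1-p^{|Y_i|}\big)\le\exp\Big(-\sum_ip^{|Y_i|}\Big)\le\exp(-kp^{\,n/k}).$$
The last step uses convexity and $\sum_i|Y_i|\le n$. ∎

**Definition 5.8** Let $s_n(\varepsilon,D)$ be the supremum, over all continuous monotone equivariant methods on $n$ objects that satisfy Condition $4_\varepsilon$, of
$$\inf\Big\{\Pr\big([F(d)](a,b)>h\big):\ \ell_{d,h}(a,b)\ge D\Big\}.$$
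The infimum is over $d,h,a,b$. Label freedom is not required.

**Theorem 5.9** *Fix $0<\varepsilon<1$ and $\alpha>0$, and let $D=\alpha n/\log n$. Then*
$$\min\{1,\varepsilon e^\alpha\}\le\liminf_{n\to\infty}s_n(\varepsilon,D)\le\limsup_{n\to\infty}s_n(\varepsilon,D)\le8\varepsilon e^\alpha .$$
*The lower bound is achieved by label free mixtures of flat methods. The upper bound holds even if the infimum is restricted to equally spaced points on a line, labeled in an arbitrary order.*

**Proof:** For the lower bound, take any $q$ with $\varepsilon<q<\min\{1,\varepsilon e^\alpha\}$. In Lemma 5.7 we have $n/k=(2+o(1))(\log n)/\alpha$, so
$$kp^{\,n/k}=n^{1-\log(q/\varepsilon)/\alpha+o(1)}\to\infty .$$
Hence $F_q$ breaks chains of length $D$ with probability $q-o(1)$.

For the upper bound, first let $F$ be label free. Take $P=\{1,\dots,n\}$ and $d(i,j)=|i-j|$, and put
$$m=\lfloor\sqrt n\rfloor,\qquad n'=n-2m,\qquad w=\Big\lfloor\frac{n'}{D+2}\Big\rfloor=(1+o(1))\frac{\log n}{\alpha}.$$
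Let $h=w$, $a=w$ and $b=n'-w$. Then $\ell_{d,h}(a,b)\ge n'/w-2\ge D$.

By Lemma 5.5, the sets $W_i=\{i+1,\dots,i+2w\}$, for $0\le i\le n'-2w$, form a corridor from $a$ to $b$. The last $2m$ objects, paired consecutively, form a matching in $Td(h)$ that avoids this corridor. Fix $\delta$ with $0<\delta<e^{-\alpha}/4$. Since $w/m\to0$, the last term of (5.1) is at most
$$n(4\delta+o(1))^w=n^{1+\log(4\delta)/\alpha+o(1)}\to0 .$$
Thus $a$ and $b$ are separated with probability at most $4\varepsilon+\varepsilon/\delta+o(1)$, uniformly in $F$.

If $F$ is not label free, relabel the input by a uniformly random permutation, apply $F$, and undo the relabeling. The resulting method is label free and inherits Conditions 3a, $4_\varepsilon$ and 6. Its separation probability is the average of the separation probabilities of $F$ over all labelings of the line. So some labeling obeys the same bound.

Letting $\delta$ increase to $e^{-\alpha}/4$ gives the bound $4\varepsilon+4\varepsilon e^\alpha\le8\varepsilon e^\alpha$. ∎

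**Corollary 5.10** *Fix $0<\varepsilon<1/16$, and let $D_n$ be the least integer $D$ with $s_n(\varepsilon,D)\ge1/2$. As $n\to\infty$,*
$$\Big(\log\frac1{16\varepsilon}-o(1)\Big)\frac n{\log n}\le D_n\le\Big(\log\frac1{2\varepsilon}+o(1)\Big)\frac n{\log n}.$$

**Proof:** The function $s_n(\varepsilon,D)$ is nondecreasing in $D$. Apply Theorem 5.9, first with any positive $\alpha$ such that $8\varepsilon e^\alpha<1/2$, and then with any $\alpha$ such that $\varepsilon e^\alpha>1/2$. ∎

# 6 Chaining without Continuity

It remains to show that the long chains of Section 5 are not forced by the other conditions alone. Read from the top level downward, the threshold graphs of a DC form a sequence of edge deletions. We may therefore use ball cutting with geometric radii, as in [1], [2] and [4]. We give the argument in full.

**Theorem 6.1** *Let $0<\varepsilon<1$, and put*
$$p=\frac{\varepsilon}{2\log_2n},\qquad r=\Big\lceil\frac{\log(2n/\varepsilon)}{p}\Big\rceil .$$
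*There is a label free, monotone equivariant method $F$ satisfying Condition $4_\varepsilon$ such that, with probability one,*
$$[F(d)](a,b)\le h\Longrightarrow\ell_{d,h}(a,b)\le2r$$
*for all $a,b,h$. For fixed $\varepsilon$, we have $2r=O(\log^2n)$.*

**Proof:** Let $\mathrm{im}(d)$ be $0=h_0<\dots<h_t$, and put $R_i=Td(h_i)$. Let $\Lambda_t$ be the partition with one block. For $i=t-1,\dots,0$, we obtain $\Lambda_i$ from $\Lambda_{i+1}$ by repeating the following step as long as possible.

Find a block $B$ with two members at distance greater than $2r$ in $R_i$. The balls of radius $r$ about these two members are disjoint. So one of the balls, with center $c$ say, contains at most half of $B$. Draw an integer $Z\in\{0,\dots,r\}$ with
$$\Pr(Z\ge j)=(1-p)^j\qquad(0\le j\le r).$$
Split $B$ into the members within distance $Z$ of $c$ in $R_i$, and the rest. Both parts are nonempty, so there are fewer than $n$ steps in the whole construction.

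Choose $B$ and $c$ uniformly among the permitted choices. Let $F(d)$ be the ultrametric whose partition at level $h$ is $\Lambda_i$, where $h_i$ is the largest member of $\mathrm{im}(d)$ not exceeding $h$. The partitions depend only on the graphs $R_i$, so $F$ is monotone equivariant, and it is label free. The bound on chain distance is the stopping rule.

To check Condition $4_\varepsilon$, let $d(a,b)=h_j$. We must bound the probability that $a$ and $b$ are separated during a stage $i\ge j$. Consider a step of such a stage in which both lie in $B$. Let $\kappa$ be the smaller of their distances from $c$, and say that the step *touches* the pair if $Z\ge\kappa$.

Since $a$ and $b$ are adjacent in $R_i$, the step can separate them only if $Z=\kappa$. Conditionally on the past and on the choice of $B$ and $c$,
$$\Pr(Z=\kappa)\le p\Pr(Z\ge\kappa)+(1-p)^r .$$
A step that touches the pair either separates it or leaves it in a block at most half as large as $B$. So at most $\log_2n$ steps touch it. Summing over the steps, the probability of separation is at most
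$$p\log_2n+n(1-p)^r\le\varepsilon/2+\varepsilon/2 .\qquad∎$$

# 7 Conclusion

For randomized hierarchical methods, continuity and monotone equivariance amount to a consistency requirement on nested threshold graphs. Theorem 4.3 shows that this requirement is strictly weaker than being a mixture of flat methods. Theorem 5.9 shows that it nevertheless imposes almost the same amount of chaining, once each pair is preserved with probability $1-\varepsilon$. Together with Theorem 6.1, it shows that for small fixed $\varepsilon$, adding continuity to the other two conditions raises the unavoidable chain length from $O(\log^2n)$ to order $n/\log n$.

We have not determined the exact limit in Theorem 5.9, where a factor of $8$ separates the bounds. We also do not know whether the corridors of Theorem 5.3 can be replaced by arbitrary subgraphs of logarithmic vertex connectivity.
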